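# The Strength of Cross-Scenario Inequalities for the Multistage Stochastic Self-Scheduling Unit Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Volatile real-time electricity prices lead power producers to plan on scenario trees, and the resulting mixed-integer programs are often tightened by valid inequalities that link a few scenarios. In this paper, we determine how much such inequalities can achieve over long horizons. We take the self-scheduling model of Pan and Guan, with a linear fuel cost and equal ramp rates, and add every valid inequality in the original variables that involves at most $k$ scenarios. For a fixed generator and bounded prices, the remaining gap over $T$ periods is $O(T/\log k)$ on every scenario tree. We prove lower bounds for every generator whose output range exceeds seven times its ramp rate and whose start-up and shut-down costs are not both zero. For such a generator, the order $T/\log k$ is attained once $T$ exceeds a constant multiple of $\log k$. In particular, there are arbitrarily large trees on which inequalities involving half of all scenarios leave a gap bounded away from zero, and inequalities involving all scenarios but one still leave a positive gap. Finally, for the same generators, a branch-and-cut algorithm that branches on commitment variables and uses $k$-scenario cuts needs $2^{\Omega(N/k)}$ subproblems on some trees with $N$ nodes, although dynamic programming solves these instances in linear time.

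*Key words:* stochastic integer programming; cutting planes; scenario decomposition; self-scheduling unit commitment

## 1 Introduction

Real-time electricity markets settle several times an hour, and their prices move with renewable output. An independent power producer that self-schedules a gas-fired generator in such a market takes the prices as given and decides when to run and how much to produce. When the prices follow a scenario tree, this is the multistage stochastic self-scheduling problem (MSS) of Pan and Guan [15]. The same constraints appear, once per generator, in the stochastic unit commitment models of system operators.

Strong formulations for a single generator have been studied extensively in the deterministic setting. For instance, the minimum-up/down time polytope is described in [16], ramping inequalities are derived in [4, 18], and a perfect extended formulation is given in [13]. On a scenario tree, further inequalities link different scenarios. In [10], inequalities for individual scenarios are combined into inequalities for the tree, and cuts for multistage stochastic unit commitment are developed in [12]. In [15], the convex hull of MSS is given for two periods and for a special three-period tree, together with several families of facets for longer horizons. Each of these inequalities involves at most two scenarios, and together they remove about 70% of the root gap in the experiments reported there.

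Scenario decomposition methods face the same restriction. Dual decomposition [3], progressive hedging bounds with scenario bundles [9], and group subproblem bounds [14, 17] split the objective among small sets of scenarios and optimize over each set separately. Every such bound is a sum of valid inequalities that involve few scenarios.

This raises the question of how many scenarios an inequality must involve before the formulation is nearly exact on an arbitrary tree. For MSS, a small number seems plausible, since each constraint lies along one scenario and each node has one continuous variable. Moreover, for a fixed generator, a linear-time dynamic program and an integral extended formulation are given in [11].

The closest earlier work concerns sparse cuts. In [6], general polytopes are compared with their best approximations by sparse inequalities. In [7], sparse cuts are analyzed for packing and covering programs, including two-stage stochastic ones. Exponential lower bounds for branch-and-bound appear in [1, 5], and in [8] for lot-sizing. To our knowledge, the strength of $k$-scenario inequalities has not been determined for MSS.

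In this paper, we determine it for a linear fuel cost and equal ramp-up and ramp-down rates. Our lower bounds also assume that the output range exceeds seven times the ramp rate and that the start-up and shut-down costs are not both zero. They hold for all minimum-up/down times, and only the prices are random. The results are the following.

1. For a fixed generator and bounded prices, $k$-scenario inequalities leave a gap of $O(T/\log k)$ on every tree with $T$ periods. This follows from a bound for general multistage programs.

2. We construct trees with $n$ scenarios and $O(\log n)$ periods on which the gap is at least a constant times $\min\{1,(n-k)/k\}$. Thus, every linear description of their convex hull in the original variables contains an inequality that involves all scenarios.

3. We show that the order $T/\log k$ is tight once $T$ exceeds a constant multiple of $\log k$. To guarantee a small error $\delta$ per period on all trees, $2^{\Theta(1/\delta)}$ scenarios per inequality are therefore necessary and sufficient.

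4. We show that branch-and-cut with $k$-scenario cuts needs $2^{\Omega(N/k)}$ subproblems on some trees with $N$ nodes, even with arbitrary branching on the commitment variables and locally valid cuts.

Section 2 states the model and defines the relaxations. Sections 3 and 4 bound the gap from above and below, and Section 5 treats branch-and-cut. Section 6 concludes. The longer proofs are collected in the E-companion.

## 2 Notation and Formulation

We follow the notation of [15]. The scenario tree has node set $\mathcal V$, root $0$, and $N=|\mathcal V|$ nodes, and all its leaves lie in period $T$. Node $i$ has parent $i^-$, children $\mathcal C(i)$, and probability $p_i>0$. The set $\mathcal H_r(i)$ consists of $i$ and its descendants in the next $r-1$ periods. A *scenario* is a path from the root to a leaf.

The generator has output limits $0\le\underline C<\overline C$, ramp rate $V>0$, and minimum-up/down times $L,\ell\ge1$. Its start-up and shut-down costs are $\bar U,\underline U\ge0$, and we let $U=\bar U+\underline U$. The fuel cost is proportional to output, and the *margin* $q_i$ is the price at node $i$ minus the unit fuel cost.

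The variables are the output $x_i$, the binary online status $y_i$, and the binary start-up indicator $u_i$. We write $v_i=y_{i^-}-y_i+u_i$ for the shut-down indicator and set $u_0=v_0=0$. Then MSS is

$$
\begin{aligned}
Z^*=\max\ &\sum_{i\in\mathcal V}p_i\big(q_ix_i-\bar Uu_i-\underline Uv_i\big)&&&&\text{(1a)}\\
\text{s.t. }&y_i-y_{i^-}\le y_j,&&\forall i\ne0,\ j\in\mathcal H_L(i),&&\text{(1b)}\\
&y_{i^-}-y_i\le1-y_j,&&\forall i\ne0,\ j\in\mathcal H_\ell(i),&&\text{(1c)}\\
&y_i-y_{i^-}\le u_i\le\min\{y_i,1-y_{i^-}\},&&\forall i\ne0,&&\text{(1d)}\\
&\underline Cy_i\le x_i\le\overline Cy_i,&&\forall i,&&\text{(1e)}\\
&x_i-x_{i^-}\le Vy_{i^-}+\overline C(1-y_{i^-}),&&\forall i\ne0,&&\text{(1f)}\\
&x_{i^-}-x_i\le Vy_i+\overline C(1-y_i),&&\forall i\ne0.&&\text{(1g)}
\end{aligned}
$$

We let $P$ be the feasible set and call its points $z=(x,y,u)$ *schedules*. The generator may start up to, and shut down from, any output level.

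A linear inequality is a **$k$-scenario inequality** if all its variables belong to nodes on some $k$ scenarios. It is a **$k$-dispatch inequality** if this holds for its $x$ variables, with no restriction on $y$ and $u$. We let $Z_k$ and $Z_k'$ be the maxima of (1a) subject to all valid $k$-scenario and all valid $k$-dispatch inequalities, respectively. Then

$$Z^*\le Z_k'\le Z_k .$$

We prove upper bounds for $Z_k$ and lower bounds for $Z'_k$, so both kinds apply to both relaxations.

**Remark 1** *Constraints (1b)–(1g) are 1-scenario inequalities, and all inequalities in [15] are 2-scenario inequalities. Moreover, suppose that (1a) is written as a sum of linear functions, each supported on at most $k$ scenarios, and that each is maximized separately. The resulting bound is at least $Z_k$. Hence our lower bounds apply to scenario decomposition with any Lagrange multipliers on the original variables and any bundles of at most $k$ scenarios, overlapping or not.*

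## 3 Bounding the Gap from Above

### 3.1 The General Structure

We first consider a general multistage program on the tree. Node $i$ has a decision vector $z_i$ and a state $s_i\in\Sigma$, subject to an arbitrary constraint $(s_{i^-},z_i,s_i)\in X_i$. The state entering the root is given. The objective is to maximize $\sum_ip_ic_i^\top z_i$, and $Z^*$ and $Z_k$ are defined as before, using inequalities in $z$ only.

Let $G_i(s)$ be the optimal conditional expected profit from node $i$ onward when $s_{i^-}=s$. We assume that these values are finite and that, for all $i\neq0$:

- **(A1)** $G_i$ varies by at most $\Gamma$ on $\Sigma$.
- **(A2)** $G_i$ varies by at most $\delta$ on each class of a fixed partition of $\Sigma$ into $m$ classes.

Let $\overline G_i$ and $\underline G_i$ be the supremum and infimum of $G_i$, with $\overline G_0=Z^*$. Let $\hat G_i\in\mathbb R^m$ list the suprema of $G_i$ on the classes. For each non-leaf node $i$, define

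$$\Pi_i=\Big\{\pi\in\mathbb R_+^{\mathcal C(i)}:\ \sum_j\pi_j=1,\ \ \sum_j\pi_j\hat G_j=\sum_j\frac{p_j}{p_i}\hat G_j\Big\}.$$

This polytope contains the conditional probabilities $(p_j/p_i)_j$. As in Carathéodory's theorem, each of its vertices has at most $m+1$ positive entries.

Fix a node $i$ and an integer $r\ge1$. Choose a vertex of $\Pi_j$ at each non-leaf node $j$ in the first $r-1$ periods of $\mathcal H_r(i)$, and use the conditional probabilities at the nodes in its $r$th period. Let $w_j$ be the product of the chosen probabilities along the path from $i$ to $j$, with $w_i=1$.

**Proposition 1** *Under (A1) and (A2), the inequality*

$$\sum_{j\in\mathcal H_r(i)}w_j\big(c_j^\top z_j-\delta\big)\ \le\ \overline G_i-\sum_{j\in\mathcal H_{r+1}(i)\setminus\mathcal H_r(i)}w_j\underline G_j\tag{2}$$

*is a valid $(m+1)^{r-1}$-scenario inequality.*

*Proof:* See E-companion A.1. ■

**Theorem 1** *Under (A1) and (A2), for every $k\ge2$,*

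$$Z_k-Z^*\le T\Big(\delta+\Gamma\,\frac{\log(m+1)}{\log k}\Big).$$

*Proof:* Let $r=1+\lfloor\log k/\log(m+1)\rfloor$, so that (2) is a $k$-scenario inequality. Choose the vertices independently at random, with the conditional probabilities as their means. Then $w_j$ has mean $p_j/p_i$. Take the expectation of (2), multiply by $p_i$, and sum over all nodes $i$ in periods $1,r+1,2r+1,\dots$. By (A1), this gives $Z_k-\delta T\le Z^*+\Gamma(\lceil T/r\rceil-1)$, which implies the claim. ■

### 3.2 The Self-Scheduling Case

Let $\Lambda$ be the set of numbers in $[\underline C,\overline C]$ that differ from $\underline C$ or $\overline C$ by an integer multiple of $V$. The restriction to finitely many output levels is due to [11]. What we need in addition is a value of $\Gamma$ that does not depend on the tree.

**Proposition 2** *Requiring $x_i\in\Lambda$ at all online nodes does not change $\operatorname{conv}(P)$. If $|q_i|\le\bar q$ for all $i$, then the restricted problem satisfies (A1) and (A2) with*

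$$m=L|\Lambda|+\ell,\qquad\delta=0,\qquad\Gamma=(5L+3\ell)(2\bar q\,\overline C+U).$$

*Proof:* See E-companion A.2. ■

**Theorem 2** *For problem (1) on any scenario tree with $|q_i|\le\bar q$, and for every $k\ge2$,*

$$Z_k-Z^*\le(5L+3\ell)(2\bar q\,\overline C+U)\log(L|\Lambda|+\ell+1)\,\frac{T}{\log k}.$$

*Proof:* Combine Theorem 1 and Proposition 2. ■

## 4 Bounding the Gap from Below

From now on, we fix a generator with

$$\overline C-\underline C>7V\qquad\text{and}\qquad U>0.\tag{3}$$

Unless stated otherwise, constants depend only on this generator. We choose the unit of output so that $V=1$, and define

$$D=\overline C-\underline C,\qquad\theta=\lceil D\rceil-D,\qquad\zeta=\theta+2,\qquad\eta=\frac{1-\theta}4,\qquad\beta=\frac\eta2,\qquad M=\frac{U}{2\overline C}.$$

We also use a small constant $\epsilon>0$, which is fixed in Proposition 4.

### 4.1 A Special Structure

We construct prices for which six schedules are optimal, and we study their average. Two of the schedules can shift their outputs by $b$ and $-b$ without changing the average. Just before each branching, two others can shift by $a$ and $-a$. The branch determines how these shifts combine, so that $b$ becomes $b+a$ or $b-a$. In this way, $b$ can follow any sufficiently small martingale starting at zero, and it affects the average only at the end of the horizon.

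**Positions and prices.** Each node $i$ receives an integer *ceiling* $h_i$ and a *weight* $g_i$. An online schedule has *position*

$$\xi_i=x_i-\overline C+h_i.$$

Constraint (1e) keeps the position between the *floor* $h_i-D$ and the ceiling. Each non-root period has one of the types in Table 1. The last column restates the ramp constraints when the generator stays online.

*Table 1: Types of periods*

| Type | Change of ceiling | Weight | Allowed change of position |
|---|---|---|---|
| up | $-1$ | $\epsilon$, unless specified | $[-2,0]$ |
| down | $+1$ | $-\epsilon$ | $[0,2]$ |
| neutral | $0$ | $0$ | $[-1,1]$ |

Siblings will have equal weights. We set $q_i=g_i-g_j$ if $i$ has a child $j$, and $q_i=g_i+\epsilon$ if $i$ is a leaf. Periods are grouped into two kinds of operations.

**Cycle($\lambda$)** begins at ceiling 2 or 3. Let $h^*=5$ for odd $\ell$ and $h^*=4$ for even $\ell$. The operation consists of:

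1. down periods until the ceiling is $h^*+1$, followed by $L$ pairs (up, down);
2. an up period of weight $M$;
3. an up period, called the *active period*;
4. $\ell-1$ periods that are alternately down and up, beginning with down;
5. an up period, called the *restart period*, of weight

$$Q_\lambda=\frac{U+\epsilon(\ell+\overline C-h^*+\lambda)}{\overline C-1}.\tag{4}$$

All ceilings in a cycle lie in $[3,6]$, and the last one is 3. A schedule *jumps* in the cycle if it is offline in the $\ell$ periods of steps 3 and 4 and produces $\overline C$ in the restart period. It thus lands at position 3.

**Sweep($\alpha$)**, for $\alpha\in\{\theta,\zeta\}$, begins at ceiling 3. It consists of down periods until the floor equals $\alpha$, followed by up periods until the ceiling equals 3 if $\alpha=\theta$, or 5 if $\alpha=\zeta$. Its first period is its *active period*.

**The tree.** A *block of order $R\geq1$* has three parts.

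- The root has ceiling 0 and weight $2U/\overline C$. It is followed by the periods down, down, down, up, which end at ceiling 2.
- Then come $R$ rounds. A round starts with a neutral period, after which the tree splits into two equally likely branches A and B. Their operations are listed in Table 2. Both branches have the same length and end at ceiling 5. At that point we relabel by subtracting 3 from the ceiling and from all positions.
- Every scenario ends with Cycle($-3$).

The block has $n=2^R$ scenarios, $O(R)$ periods, and $\Theta(n)$ nodes.

**The six schedules.** All six start at position 0. One moves to $1/2$ in the first down period, and three others move to $\theta-1+\eta$ in the first up period. At the start of each round, there is one schedule at $1/2$, two at $0$, and three *left* schedules with positions in $\{\theta-1,\theta-1+\eta\}$.

The moves within a round are listed in Table 2, and those of an operation take place in its active period. In the final cycle, the three left schedules jump. At all other times the schedules stay online and keep their positions. When several schedules could make a listed move, we choose one by a fixed rule. We call the resulting six schedules *nominal*.

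*Table 2: One round. Brackets give offsets. The last column is used in E-companion B.2.*

| Step | Operation | Moves | Potential afterward |
|---|---|---|---|
| 0 | neutral period | left schedules move by $-1$; $\ 0\to-\frac12\ [-a]$; $\ 0\to\theta+2\eta\ [a]$; $\ \frac12\to\frac32$ | $\bar F$ |
| A1 | Cycle($-1$) | left schedules jump; $\ -\frac12\to-\frac34\ [-b-a]$ | $F_A$ |
| A2 | Cycle($-1$) | $-\frac34$ jumps; $\ 3\to\zeta+\eta\ [-b-a]$ | $F_3$ |
| A3 | Sweep($\theta$) | none | $F_3$ |
| A4 | Sweep($\zeta$) | $\theta+2\eta\to\zeta\ [0]$; $\ \frac32\to\zeta\ [0]$; $\ 3\to\frac72\ [b+a]$ | $F_4$ |
| B1 | Cycle($-1-4\theta$) | left schedules jump; $\ \theta+2\eta\to\theta+\eta\ [a-b]$ | $F_1$ |
| B2 | Sweep($\theta$) | $-\frac12\to\theta\ [0]$; $\ \frac32\to\frac74\ [b-a]$ | $F_2$ |
| B3 | Cycle($1-2\theta$) | $\theta$ and $\theta+\eta$ jump; $\ 3\to\zeta+\eta\ [a-b]$; $\ 3\to\zeta+\eta\ [0]$ | $F_3$ |
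| B4 | Sweep($\zeta$) | $\frac74\to\zeta\ [0]$; $\ 3\to\frac72\ [b-a]$ | $F_4$ |

**Offsets.** A function $\phi$ on the scenarios is *admissible* if it has mean zero and $|\phi|\le\beta$. In a given round, let $b$ be the conditional mean of $\phi$. Define $a$ so that the conditional means in branches A and B are $b+a$ and $b-a$.

We add *offsets* to the outputs of the nominal schedules. At the start of the round, the schedule at $1/2$ has offset $b$, one left schedule at $\theta-1+\eta$ has offset $-b$, and the others have offset zero. A bracket in Table 2 gives the offset after the move. A jump resets the offset to zero, and otherwise offsets do not change.

We denote the resulting vectors by $z^1(\phi),\dots,z^6(\phi)$. They are affine in $\phi$, and their $(y,u)$ parts do not depend on $\phi$. Let $e^\omega$ be the vector that is one on the $x$ variables of the last $\ell+1$ nodes of scenario $\omega$ and zero elsewhere.

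**Proposition 3** *For every admissible $\phi$, all six vectors $z^j(\phi)$ lie in $P$, and*

$$\sum_{j=1}^6z^j(\phi)=\sum_{j=1}^6z^j(0)+\sum_\omega\phi(\omega)e^\omega.\tag{5}$$

*Proof:* See E-companion B.1. ■

**Proposition 4** *There is an $\epsilon>0$, independent of $R$, for which $|q_i|\le3U/\overline C$ at all nodes and all six nominal schedules are optimal.*

*Proof:* See E-companion B.2. ■

We fix this $\epsilon$ and let $\gamma=\epsilon\beta/3$. The next proof compensates for a violation on the coordinates that an inequality does not involve, a device also used for sparse cuts in [6].

**Theorem 3** *Under (3), the block with $n=2^R$ scenarios satisfies*

$$Z_k'-Z^*\ \ge\ \gamma\min\Big\{1,\frac{n-k}{k}\Big\},\qquad 1\le k<n.$$

*In particular, every linear description of its convex hull in the original variables contains an inequality whose $x$ variables cannot be covered by fewer than $n$ scenarios.*

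*Proof:* Let $t=\beta\min\{1,(n-k)/k\}$ and

$$\bar z=\frac16\sum_{j=1}^6z^j(0)+\frac t6\sum_\omega e^\omega .$$

Consider a valid inequality whose $x$ variables lie on a set $S$ of $k$ scenarios. Let $\phi=t$ on $S$ and $\phi=-tk/(n-k)$ elsewhere. This function is admissible. By Proposition 3, the point $\frac16\sum_jz^j(\phi)$ lies in $\operatorname{conv}(P)$ and agrees with $\bar z$ on all variables of the inequality. Hence $\bar z$ satisfies every valid $k$-dispatch inequality.

The margins of the last $\ell+1$ nodes of a scenario telescope to $2\epsilon$. By Proposition 4, the profit of $\bar z$ is therefore $Z^*+\epsilon t/3$. The last statement follows by taking $k=n-1$. ■

### 4.2 General Horizons

Let $\operatorname{gap}(k,T)$ be the supremum of $Z_k-Z^*$ over all trees with $T$ periods and all margins with $|q_i|\le\bar q$.

**Theorem 4** *Suppose that (3) holds and $\bar q\ge3U/\overline C$. There are constants $c_1,c_2,c_3>0$, depending only on the generator and $\bar q$, such that for all $k\ge2$ and $T\ge c_3\log k$,*

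$$c_1\frac T{\log k}\ \le\ \operatorname{gap}(k,T)\ \le\ c_2\frac T{\log k}.$$

*The same holds with $Z_k'$ in place of $Z_k$.*

*Proof:* The upper bound is Theorem 2. For the lower bound, take a block of order $\lceil\log_2 2k\rceil$ and append $\lceil2D\rceil$ waiting periods with margin zero to each leaf. This tree has $T_0\le c_3\log k$ periods. Attach a new copy below each leaf until there are $\lfloor T/T_0\rfloor$ layers, and fill the rest of the horizon with zero margins.

In the waiting periods, let each nominal schedule move to $\overline C$ in steps of at most $1/2$. Any schedule restricts to a feasible schedule on each block, earns at most zero in the waiting periods, and pays nonnegative switching costs at the block roots. Hence the six concatenated nominal schedules are optimal.

Since $\beta\le1/2$, offsets can be dropped in the first waiting period. They can therefore be chosen independently in each block. Any $k$ scenarios of the tree use at most $k$ scenarios of each block, so the proof of Theorem 3 applies to all blocks at once with $t=\beta$. Each layer contributes $\gamma$, and $Z'_k-Z^*\ge\gamma\lfloor T/T_0\rfloor\ge\gamma T/(2T_0)$. ■

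**Example 1** *The first test generator in [15] has $\underline C=35$ MW, $\overline C=160$ MW, a ramp rate of 38 MW per hour, and a positive start-up cost. With 15-minute periods, $V=9.5$ MW and the output range exceeds $13V$. Theorems 3 and 4 thus apply to it under a linear fuel cost. The same is true of the other two test generators. With hourly periods, none of the three satisfies (3).*

## 5 Bounding the Size of Branch-and-Cut Trees

We now ask whether branching can close the remaining gap. Suppose that an algorithm branches on the commitment variables $(y,u)$, using arbitrary disjunctions. Each leaf of its search tree corresponds to a set $K$ of commitment vectors, and these sets cover all commitment vectors of $P$.

At a leaf, the algorithm obtains its bound by maximizing (1a) subject to any $k$-dispatch inequalities that are valid for $\{z\in P:(y,u)\in K\}$. These may include the original constraints, the branching constraints, and any global or local $k$-scenario cuts. We call such a search tree a *$k$-dispatch search tree*.

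**Theorem 5** *Suppose that (3) holds. For all integers $k,\mu\ge1$, there is an instance with $N=\Theta(k\mu)$ nodes and $|q_i|\le3U/\overline C$ on which every $k$-dispatch search tree whose leaf bounds are at most $Z^*+\gamma/10$ has at least $1.1^\mu=2^{\Omega(N/k)}$ leaves.*

*Proof:* See E-companion C.1. ■

**Remark 2** *For fixed $k$, the number of leaves is exponential in $N$. Search trees of polynomial size on all instances require $k=\Omega(N/\log N)$. In contrast, dynamic programming over the states of Proposition 2 solves these instances in $O(N)$ arithmetic operations, as in [11].*

## 6 Conclusions

In this paper, we determined the worst-case strength of $k$-scenario inequalities for MSS with a linear fuel cost and equal ramp rates. For a generator satisfying (3), their gap per period over long horizons is of order $1/\log k$, and branching on the commitment variables does not remove it efficiently. A method that is exact and efficient on all these instances must therefore go beyond such cuts and branching, for example through cuts on many scenarios or additional state variables as in [11].

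These are worst-case results, and they are consistent with the good performance on random instances reported in [15]. We have not optimized the constants. The lower bounds do not cover nonlinear fuel costs, unequal ramp rates, or output ranges of at most $7V$.

---

# E-Companion

## Appendix A Proofs for the Upper Bound

### A.1 Proof for Proposition 1

*Proof:* Consider a feasible solution and a node $j\in\mathcal H_r(i)$. Let $\pi\in\Pi_j$ be the vector chosen at $j$, with all sums over children empty if $j$ is a leaf. The Bellman inequality gives the first step below, and (A2) with the definition of $\Pi_j$ gives the second:

$$c_j^\top z_j\le G_j(s_{j^-})-\sum_{j'\in\mathcal C(j)}\frac{p_{j'}}{p_j}G_{j'}(s_j)\le G_j(s_{j^-})-\sum_{j'\in\mathcal C(j)}\pi_{j'}G_{j'}(s_j)+\delta .$$

Multiply by $w_j$ and sum over $\mathcal H_r(i)$. The value functions cancel, except at $i$ and at the nodes of $\mathcal H_{r+1}(i)\setminus\mathcal H_r(i)$. Bounding these by $\overline G_i$ and $\underline G_j$ gives (2).

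In the first $r-1$ periods, each node has at most $m+1$ children of positive weight. Hence $(m+1)^{r-1}$ scenarios cover the variables of (2). ■

### A.2 Proof for Proposition 2

*Proof:* At an extreme point of $\operatorname{conv}(P)$, join an online node to its online parent if their outputs differ by exactly $V$. Each resulting component contains a node with output $\underline C$ or $\overline C$, since otherwise all its outputs could be shifted in both directions. Thus all online outputs lie in $\Lambda$.

A state records the status, the output, and the time spent in the current status, truncated at $L$ when online and at $\ell$ when offline. At the root this time has its maximum value. There are $m=L|\Lambda|+\ell$ states, so (A2) holds with $\delta=0$.

It remains to prove (A1). Any two one-period profits differ by at most $\Delta=2\bar q\,\overline C+U$. Let $\rho$ be the state of having been offline for $\ell$ periods, and let

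$$\Gamma_0=\max_{i\ne0,\ s}\big(G_i(s)-G_i(\rho)\big)\ge0.$$

If $s$ is an offline state, every policy from $s$ can be copied from $\rho$. Suppose that $s$ is online. Take an optimal policy from $s$, count node $i$ as period 1, and let $t^*$ be the first offline period of this policy, with $t^*=\infty$ if there is none. For $t_0\in\{1,L+1\}$, define a policy from $\rho$ as follows.

(i) Stay offline before period $\min\{t_0,t^*\}$. If $t^*\le t_0$, copy the optimal policy from $t^*$ onward.

(ii) If $t^*>t_0$, start up in period $t_0$ and copy the optimal outputs. If $t^*\ge t_0+L$, this can be continued to the end.

(iii) If it turns out that $t_0<t^*<t_0+L$, hold the output through period $t_0+L-1$, stay offline for $\ell$ periods, and continue optimally from $\rho$.

This policy is feasible and nonanticipative. It loses at most $(2L+\ell)\Delta$ in the first $2L+\ell$ periods. Afterward it loses nothing, except for at most $\Gamma_0$ in conditional expectation in case (iii). The events in case (iii) for the two values of $t_0$ are disjoint. Averaging the two policies gives $\Gamma_0\le(2L+\ell)\Delta+\Gamma_0/2$, so $\Gamma_0\le(4L+2\ell)\Delta$.

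Finally, from any state $s'$ we can be in state $\rho$ after $L+\ell$ periods. Hence

$$G_i(s)-G_i(s')\le(L+\ell)\Delta+\Gamma_0\le(5L+3\ell)\Delta.\qquad■$$

## Appendix B Proofs for the Lower Bound

### B.1 Proof for Proposition 3

*Proof:* By Table 2, the nominal positions at the end of a round are

$$\zeta,\ \zeta,\ \zeta+\eta,\ 3,\ 3,\ \tfrac72\quad\text{in branch A},\qquad\zeta,\ \zeta+\eta,\ \zeta+\eta,\ 3,\ 3,\ \tfrac72\quad\text{in branch B}.$$

Let $b'=b\pm a$ be the new conditional mean. The schedule at $7/2$ has offset $b'$, one schedule at $\zeta+\eta$ has offset $-b'$, and the others have offset zero. After relabeling, this is the configuration required at the start of a round. The first round has $b=0$, so the construction is consistent.

Every offset is zero or one of $\pm b$, $\pm a$, and $\pm(b\pm a)$, and so has absolute value at most $\beta$. A change of offset is therefore at most $\eta$. We check the constraints in turn.

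(i) *Ramp constraints.* The moves before the first round are allowed by Table 1 and carry no offsets. The listed moves in cycles go left by $1/4$, $\eta$, or $3\eta$ in an up period. Those in sweeps go right by $1/4$, $1/2$, $\theta+1/4$, $\theta+1/2$, or $2-2\eta$ in a down period. Each lies in its allowed interval, at distance at least $\eta$ from both ends. The same holds for the two moves from 0 in the neutral period. All other steps between online periods are allowed and leave the offset unchanged.

(ii) *Floors.* Outside sweeps, the floor is at most $6-D\le\theta-2$, because $\lceil D\rceil\ge8$. Nominal positions are at least $\theta-2$, and those with a nonzero offset are at least $\theta-2+\eta$. In Sweep($\alpha$), the floor is at most $\alpha$. From its first period onward, nominal positions are at least $\alpha$, and those with a nonzero offset are at least $\alpha+\eta$.

(iii) *Ceilings.* At the root, positions equal the ceiling. In the next four periods, they are at most $1/2$ and the ceiling is at least 1. In a neutral period, nominal positions are at most $3/2$ and the ceiling is 2. In Sweep($\zeta$), they are at most $7/2$ and the ceiling is at least 4. In all other periods the ceiling is at least 3, nominal positions are at most 3, and those with a nonzero offset are at most $\zeta+\eta=3-3\eta$.

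(iv) *Minimum-up/down times.* Each jump is offline for exactly $\ell$ periods. In every cycle, all six schedules are online for at least $2L$ periods before the active period.

Thus all six vectors lie in $P$. Each row of Table 2 keeps the sum of the offsets equal to zero, since a jumping schedule loses its offset in the same active period in which another schedule takes it over. In the active period of the final cycle, the schedule with offset $-\phi(\omega)$ goes offline and no other schedule takes over this offset. The sum is then $\phi(\omega)$ for the last $\ell+1$ periods, which proves (5). ■

### B.2 Proof for Proposition 4

*Proof:* We use a verification argument from dynamic programming, in the pathwise form familiar from [2]. Constants in $O(\epsilon)$ terms depend only on the generator.

**Step 1: Potentials.** Define

$$
\begin{aligned}
F_4(\xi)&=|\xi-3|,&
F_3(\xi)&=\begin{cases}\xi-1-2\theta,&\xi\le\zeta,\\F_4(\xi),&\xi\ge\zeta,\end{cases}\\
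F_2(\xi)&=\max\{F_3(\xi),\,1-2\theta-\xi\},&
F_1(\xi)&=\begin{cases}\xi+1-4\theta,&\xi\le\theta,\\F_2(\xi),&\xi\ge\theta,\end{cases}\\
F_A(\xi)&=\max\{F_3(\xi),\,-1-\xi\},\qquad&
F_B(\xi)&=\max\{F_1(\xi),\,-1-4\theta-\xi\}.
\end{aligned}
$$

These functions are continuous, vanish at 3, and have the slopes in Table 3.

*Table 3: Slopes of the potentials*

| | $\xi<-1$ | $(-1,\theta)$ | $(\theta,1)$ | $(1,\zeta)$ | $(\zeta,3)$ | $\xi>3$ |
|---|---|---|---|---|---|---|
| $F_4$ | $-1$ | $-1$ | $-1$ | $-1$ | $-1$ | $+1$ |
| $F_3$ | $+1$ | $+1$ | $+1$ | $+1$ | $-1$ | $+1$ |
| $F_2$ | $-1$ | $-1$ | $-1$ | $+1$ | $-1$ | $+1$ |
| $F_1$ | $+1$ | $+1$ | $-1$ | $+1$ | $-1$ | $+1$ |
| $F_A$ | $-1$ | $-1$ | $+1$ | $+1$ | $-1$ | $+1$ |
| $F_B$ | $-1$ | $+1$ | $-1$ | $+1$ | $-1$ | $+1$ |

In particular, $\bar F=(F_A+F_B)/2$ satisfies

$$\bar F(\xi)=\max\{|\xi|,1\}-1-2\theta\qquad\text{for }\xi\le2.\tag{6}$$

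We give each node $i$ an opening potential $F_i^-$ and a closing potential $F_i^+$. Before the first round, both are $|\xi|$. A neutral period opens with $|\xi|$ and closes with $\bar F$.

Branches A and B begin with $F_A$ and $F_B$. Each operation receives a potential $F$ and passes on the potential $F'$ shown in Table 2. After relabeling, $F_4$ becomes $|\xi|$. The final cycle receives $|\xi|$ and passes on $F'(\xi)=\xi$. Within an operation, the potential changes only once, as follows.

- In Sweep($\alpha$), it changes right after the period whose floor is $\alpha$. Since $F=F'$ on $[\alpha,\infty)$, no feasible position changes its value.
- In Cycle($\lambda$), the active period opens with $F$ and closes with $F'$. For each of the five kinds of cycles, the definitions give

$$F(\xi)=\max\{F'(\xi),\ F'(3)+\lambda-\xi\}.\tag{7}$$

All potentials are $O(1)$ at feasible positions.

**Step 2: Slacks.** Fix any schedule. Define

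$$r_0=g_0x_0,\qquad r_i=g_i(x_i-x_{i^-})-\bar Uu_i-\underline Uv_i\quad(i\ne0).$$

By summation by parts, the profit along a scenario is $\sum_ir_i+\epsilon x_{\rm leaf}$.

Let $\tau_0=g_0\overline C=2U$. Let $\tau_i=|g_i|$ in up and down periods, and $\tau_i=-2\theta\epsilon$ in neutral periods. The *slack* at node $i$ is

$$\sigma_i=\tau_i-r_i+\epsilon F_i^-(\xi_{i^-})-\epsilon F_i^+(\xi_i).$$

A potential term is taken to be zero if the generator is offline at the node where it is evaluated, or if that node does not exist.

The closing term at a node equals the average of the opening terms at its children. At a leaf, $\epsilon x_{\rm leaf}$ minus the closing term equals $\epsilon(\overline C-3)>0$ if the generator is online, and zero otherwise. Hence

$$\text{expected profit}\ \le\ \sum_ip_i\tau_i+\epsilon(\overline C-3)-\sum_ip_i\sigma_i,\tag{8}$$

with equality if the generator is online at all leaves. We show that the slacks have a nonnegative sum along every scenario, and that this sum is zero for the nominal schedules. We take $\epsilon$ small enough that $g_0$, $M$, and all $Q_\lambda$ are at least $\epsilon$.

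**Step 3: Online periods.** If the generator is online at the root, then $\sigma_0=(g_0-\epsilon)|\xi_0|\ge0$. Suppose that it is online at both $i^-$ and $i$, with positions $\xi$ and $\xi'$. In an up or down period, Table 1 gives

$$\sigma_i=|g_i|\,|\xi'-\xi|+\epsilon F_i^-(\xi)-\epsilon F_i^+(\xi')\ge0,\tag{9}$$

because $F_i^-\ge F_i^+$ and $F_i^+$ is 1-Lipschitz. In a neutral period, $\xi'\le2$ and $|\xi'-\xi|\le1$, so (6) gives

$$\sigma_i=\epsilon\big(|\xi|+1-\max\{|\xi'|,1\}\big)\ge0.\tag{10}$$

**Step 4: Offline spells.** The remaining nodes of a scenario split into *spells*. A spell is a maximal run of offline nodes together with the following start-up node, if there is one. A spell with a shut-down at $i$ and a start-up at $j$ has total slack

$$\sum_{j'\text{ in the spell}}\tau_{j'}+g_ix_{i^-}-g_jx_j+U+\epsilon F_i^-(\xi_{i^-})-\epsilon F_j^+(\xi_j).\tag{11}$$

Suppose first that $i$ and $j$ are the active and restart periods of the same Cycle($\lambda$). The sum in (11) is $\ell\epsilon+Q_\lambda$. Write $\xi=\xi_{i^-}$ and $\xi'=\xi_j\le3$, so that $x_{i^-}=\xi+\overline C-h^*$ and $x_j=\xi'+\overline C-3$. By (4), the total slack equals

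$$\epsilon\big[F(\xi)-(F'(3)+\lambda-\xi)\big]+\big[Q_\lambda(3-\xi')+\epsilon F'(3)-\epsilon F'(\xi')\big].\tag{12}$$

The first bracket is nonnegative by (7), and the second because $Q_\lambda\ge\epsilon$.

For all other spells, we use four estimates. The potential terms are $O(\epsilon)$. A shut-down contributes $g_ix_{i^-}\ge-\epsilon\overline C$. By (4), $Q_\lambda(\overline C-1)=U+O(\epsilon)$. Finally, every neutral period is followed by at least two down periods, so over any interval the numbers $\tau$ of the periods with weight $0$ or $\pm\epsilon$ sum to at least $-2\epsilon$. There are four cases.

(i) The spell has no start-up. It then contains the last restart period, and its slack is at least $U/(\overline C-1)-O(\epsilon)$.

(ii) The spell begins at the root and has a start-up at $j$. Since $\tau_0=2U$ and $\tau_j-g_jx_j\ge-U-O(\epsilon)$, its slack is at least $U-O(\epsilon)$.

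(iii) The spell has a shut-down, and its start-up is not in a restart period. Then $g_j\le M$, and (11) is at least $U-M\overline C-O(\epsilon)=U/2-O(\epsilon)$.

(iv) The spell has a start-up in a restart period, and a shut-down in a period other than the active period of that cycle. By (1c), the shut-down precedes the active period, so the spell contains the period of weight $M$. Then (11) is at least $M+U-Q_\lambda(\overline C-1)-O(\epsilon)=M-O(\epsilon)$.

All four bounds are positive for small $\epsilon$, independently of $R$. Therefore $\sum_ip_i\sigma_i\ge0$ for every schedule.

**Step 5: The nominal schedules.** They have $\xi_0=0$ and are online at all leaves. Their moves in neutral periods give equality in (10). Each of their other moves has weight $\pm\epsilon$ and goes in a direction in which the closing potential increases at rate one. This is immediate before the first round, and follows from Tables 2 and 3 within a round.

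It remains to check which term attains the maximum in (7). The linear term attains it for $\xi\le\theta$ in A1 and A2, for $\xi\le-1$ in B1, for $\xi\le1$ in B3, and for $\xi\le0$ in the final cycle. Every jump starts in the corresponding range and lands at 3, so (12) is zero.

The term $F'$ attains the maximum at and above these thresholds, and everywhere in A1. Every schedule that does not jump enters the active period at such a position. Hence (9) holds with equality throughout.

The nominal schedules thus attain the bound in (8) with zero total slack, and they are optimal. Finally, as $\epsilon\to0$, every $|q_i|$ tends to one of $0$, $M$, $U/(\overline C-1)$, and $2U/\overline C$. The margins take finitely many values, independently of $R$, and $\overline C>7$. Hence $|q_i|\le3U/\overline C$ for small $\epsilon$. ■

## Appendix C Proof for the Branch-and-Cut Bound

### C.1 Proof for Theorem 5

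*Proof:* As is usual in such lower bounds [1, 5], we show that each leaf contains only a small fraction of a large family of solutions.

Take a root with margin zero and $\mu$ equally likely children, each of which is the root of a block of order $\lceil\log_22k\rceil$. Then $N=\Theta(k\mu)$. For a tuple $J\in\{1,\dots,6\}^\mu$, let $z^J$ produce $\overline C$ at the root and follow nominal schedule $J_\nu$ in block $\nu$. By Proposition 4, every $z^J$ is optimal.

Assign each tuple to a leaf of the search tree whose set $K$ contains its commitment vector. Fix a leaf with a nonempty set $\mathcal J$ of tuples, and draw $J$ uniformly from $\mathcal J$. Let

$$\pi_{\nu j}=\Pr(J_\nu=j),\qquad\alpha_\nu=\min_j\pi_{\nu j},\qquad\bar\alpha=\frac1\mu\sum_\nu\alpha_\nu,$$

and consider the point

$$\bar z=\mathbb E\,z^J+\beta\sum_\nu\alpha_\nu\sum_{\omega\text{ in block }\nu}e^\omega .$$

We claim that $\bar z$ satisfies every inequality used at this leaf. Take such an inequality, with its $x$ variables on a set $S$ of at most $k$ scenarios. Each block has at least $2k$ scenarios, so it has an admissible $\phi_\nu$ that equals $\beta$ on its scenarios in $S$.

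For each $J\in\mathcal J$ and each block with $\alpha_\nu>0$, replace $z^j(0)$, where $j=J_\nu$, by $z^j\big((\alpha_\nu/\pi_{\nu j})\phi_\nu\big)$. The scaled function is admissible. Thus the modified schedules lie in $P$, have their commitment vectors in $K$, and satisfy the inequality. Since $z^j$ is affine, (5) shows that their mean is

$$\mathbb E\,z^J+\sum_\nu\alpha_\nu\sum_{\omega\text{ in block }\nu}\phi_\nu(\omega)e^\omega .$$

This point agrees with $\bar z$ on all variables of the inequality, which proves the claim.

The profit of $\bar z$ is $Z^*+2\epsilon\beta\bar\alpha=Z^*+6\gamma\bar\alpha$. The bound at the leaf is at most $Z^*+\gamma/10$, so $\bar\alpha\le1/60$.

Let $H(t)=-t\ln t-(1-t)\ln(1-t)$. The entropy of $J_\nu$ is at most $H(\alpha_\nu)+\ln5$. Subadditivity of entropy and concavity of $H$ give

$$\ln|\mathcal J|\le\mu\big(\ln5+H(1/60)\big)<\mu\ln(6/1.1),$$

where we used $H(1/60)<0.085$ and $\ln(6/5.5)>0.087$. Since there are $6^\mu$ tuples, there are at least $1.1^\mu$ leaves. ■
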